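# A Short Proof of Instance-Optimality for Linear Pure Exploration on Continuous Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the identification of an $\epsilon$-optimal arm in a linear bandit with a compact arm set. The main theorem of Takemori, Umeda and Gopalan (2025) states that their algorithm, PMCA, drives the posterior probability of misidentification to zero at the best possible exponential rate. Its proof uses a discretization of the arm set, self-normalized concentration, and quantitative perturbation estimates. We give a short proof for the same algorithm that needs none of these. It rests on two observations: the error event lies between a half-space and the exterior of a ball, and the estimated objective has vanishing *relative* error, uniformly over all designs. The only probabilistic limit theorem used is the martingale strong law. The argument also removes two assumptions, namely a convergence rate for the recommendations and the nonsingularity of an optimal design.

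## 1. Introduction

In pure exploration for linear bandits (Soare et al., 2014; Jedra & Proutiere, 2020), a learner samples an unknown linear function in order to recommend a good arm. In the Bayesian formulation, a sampling rule is judged by the exponent at which the posterior error probability decays (Russo, 2016). For compact arm sets, Takemori, Umeda and Gopalan (2025), henceforth TUG, introduced the algorithm PMCA. Their main result (TUG, Theorem 6.2) is that it attains the optimal exponent for a given recommendation rule.

A proof has to deal with four difficulties: (i) the error event is a union over *infinitely many* arms, (ii) the algorithm sees only an *estimate* of its objective, (iii) the design matrices may become *nearly singular*, and (iv) the projections are *inexact*. TUG treat (i) by a net and a union bound. For (ii) and (iii) they bound the additive error of the objective. This bound grows as the design degenerates, so it must be offset by convergence rates for both the posterior mean and the recommendation.

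Our contributions are as follows. The proofs are in Appendix B and use no result of TUG.

1. **No discretization.** The error probability lies between two standard Gaussian tails with the same threshold (Lemma 4.1). This settles (i).
2. **No rates or confidence bounds.** The ratio of the estimated objective to the true one tends to $1$ uniformly over all positive definite matrices (Lemma 4.2). The strong law is then enough for (ii) and (iii) (Lemma 4.3).
3. **A self-contained projection bound.** One telescoping inequality controls the point that the Frank–Wolfe subroutine returns (Lemma 5.1). This settles (iv).
4. **The theorem under weaker assumptions.** We obtain the optimal exponent (Theorem 6.2) with no rate for the recommendations and no nonsingular optimal design. The exploration exponent may be any $\alpha\in(0,1/4)$.

## 2. Related Work

The closest work is TUG, to whom the problem, the algorithm and the theorem are due. We know of no other proof of that theorem. We keep their overall plan, which is to express the exponent through a convex objective and then combine a subgradient regret bound (Zinkevich, 2003) with Jensen's inequality. With finitely many arms, optimal posterior exponents were obtained by Russo (2016) and, for linear rewards, by Li et al. (2024), who use a Laplace approximation. Comparison with a half-space and a ball, which we use instead, is a classical device for Gaussian large deviations. Maiti et al. (2026) also consider compact arm sets, but they study minimax sample complexity.

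Subgradient methods with Frank–Wolfe projections were analyzed by Aguiar et al. (2020) and Thekumparampil et al. (2020). Their inner loops run until the duality gap is small, whereas that of PMCA has a prescribed length. Our Lemma 5.1 handles this by combining three known ideas. Frank–Wolfe is a subgradient method on a dual problem (Bach et al., 2012; Bach, 2015). The step sizes $2/(i+1)$ telescope under the weights $i$ (Lacoste-Julien et al., 2012). Finally, a last iterate can be controlled by comparing successive suffix averages (Shamir & Zhang, 2013).

## 3. Problem Formulation

**Reward Model.** The arm set $\mathcal X\subset\mathbb R^d$ is compact, and the reward function is $f(x)=\theta\cdot x$ with $\theta\sim\mathcal N(0,I)$. For a fixed $\epsilon>0$, put $\mathcal X^*(\epsilon)=\{x\in\mathcal X: f(x)>\max_{\mathcal X}f-\epsilon\}$. We assume $|\mathcal X|\ge2$, since otherwise no error is possible.

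**Sampling Rule.** Let $\mathcal F_t$ be generated by the first $t$ arms and rewards. In round $t$ the learner chooses an $\mathcal F_{t-1}$-measurable distribution $\pi_t$ on $\mathcal X$. Given $\theta$ and $\mathcal F_{t-1}$, the arm $x_t\sim\pi_t$ and the noise $\omega_t\sim\mathcal N(0,\lambda)$ are drawn independently, where $\lambda>0$. The reward is $y_t=f(x_t)+\omega_t$. Set

$$\Sigma_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad \mu_t=\Sigma_t^{-1}\sum_{s\le t}y_sx_s .$$

Under the posterior $P_t$, the reward vector has law $\mathcal N(\mu_t,\sigma^2\Sigma_t^{-1})$. TUG take $\sigma=1$, while Bayes' formula for noise variance $\lambda$ gives $\sigma^2=\lambda$. We allow any constant $\sigma>0$, which covers both.

**Recommendation Rule.** After round $t$ the learner recommends an $\mathcal F_t$-measurable arm $\zeta_t\in\mathcal X$. This rule is given, and we assume that $\zeta_t\to\zeta_\infty$ almost surely. The quantity of interest is $p_t=P_t(\zeta_t\notin\mathcal X^*(\epsilon))$.

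**Notations.** Matrices carry the Frobenius norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $\|z\|_A^2=z^\top Az$, and $a_t\sim b_t$ when $a_t/b_t\to1$. For a distribution $\pi$ on $\mathcal X$, let $V(\pi)=\mathbb E_{x\sim\pi}[xx^\top]$. These matrices form the compact convex set $\mathcal V=\operatorname{conv}\{xx^\top:x\in\mathcal X\}$, whose diameter we call $D$. Put $V_t=V(\pi_t)$ and $\overline V_t=\frac1t\sum_{s\le t}V_s$.

## 4. Posterior Probability of Misidentification

### 4.1. The Objective and a Non-Asymptotic Bound

Put $\mu_\infty=\theta$. For $t\in\mathbb N\cup\{\infty\}$, $\xi\in\mathcal X$ and $V\succ0$, define

$$\Delta_t(\xi)=\epsilon+\mu_t\cdot(\zeta_t-\xi),\qquad z_t(\xi)=\frac{\zeta_t-\xi}{\Delta_t(\xi)},\qquad \Gamma_t(V)=\sup_{\xi\in\mathcal X}\|z_t(\xi)\|^2_{V^{-1}},$$

with $\Gamma_t=\infty$ if $\Delta_t$ has a zero. In TUG, $\Gamma_t(V)$ is written $\Gamma^*(V;\zeta_t,\mu_t)$. The optimal value, which they write $\tau^*_{\mathcal X}(f;\zeta_\infty)$, is

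$$\tau^*=\inf\{\Gamma_\infty(V):V\in\mathcal V,\ V\succ0\}.$$

Call $t$ *regular* if $\min_{\mathcal X}\Delta_t>0$. Thus $\infty$ is regular exactly when $\zeta_\infty\in\mathcal X^*(\epsilon)$. For regular $t$ we have $0<\Gamma_t<\infty$, and completing the square gives

$$\Gamma_t(V)=\max_{\xi\in\mathcal X,\ u\in\mathbb R^d}\ \bigl(2u\cdot z_t(\xi)-u^\top Vu\bigr).\tag{1}$$

Hence $\Gamma_t$ is convex, continuous, and nonincreasing for $\preceq$ on the positive definite cone. Also $\Gamma_t(cV)=\Gamma_t(V)/c$ for $c>0$.

**Lemma 4.1** (Two Gaussian tails)**.** *Let $G\sim\mathcal N(0,I_d)$. In every regular round $t$,*

$$\Pr(G_1\ge r_t)\le p_t\le\Pr(\|G\|\ge r_t),\qquad\text{where } r_t=\bigl(\sigma^2\Gamma_t(\Sigma_t)\bigr)^{-1/2}.$$

*Consequently, $\log p_t\sim-r_t^2/2$ if $r_t\to\infty$ along regular rounds.*

### 4.2. Asymptotics of the Posterior Probability

The next lemma is deterministic. It places no lower bound on the eigenvalues of $V$, which is why we never need a convergence rate.

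**Lemma 4.2** (Uniform relative error)**.** *Suppose that $\mu_t\to\theta$ and $\zeta_t\to\zeta_\infty\in\mathcal X^*(\epsilon)$. Then all large $t$ are regular, $z_t\to z_\infty$ uniformly on $\mathcal X$, and*

$$\sup_{V\succ0}\left|\frac{\Gamma_t(V)}{\Gamma_\infty(V)}-1\right|\to0 .$$

Together, the two lemmas determine the exponent of any sampling rule that explores enough.

**Lemma 4.3** (The posterior exponent)**.** *Suppose that $V_t\succeq ct^{-\alpha}I$ for all $t$, where $c>0$ and $0<\alpha<1/2$. Then $\mu_t\to\theta$ almost surely. Moreover, almost surely on the event $\zeta_\infty\in\mathcal X^*(\epsilon)$,*

$$\frac1t\log p_t\sim-\frac1{2\sigma^2\,\Gamma_\infty(\overline V_t)} .$$

## 5. The Algorithm

### 5.1. PMCA

We restate TUG's Algorithms 1 and 2 with the parameters of their main theorem, in which the subgradient is neither regularized nor normalized. The inputs are an exploration distribution $\pi_{\exp}$, an exponent $\alpha$, and positive integers $n_t$. Maximizers are supplied by exact oracles, with ties broken in any measurable way.

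**Algorithm 1 (PMCA).** Start with $\widetilde\pi_1=\pi_{\exp}$ and write $\widetilde V_t=V(\widetilde\pi_t)$. For $t=1,2,\dots$:

1. Play $x_t\sim\pi_t=(1-t^{-\alpha})\widetilde\pi_t+t^{-\alpha}\pi_{\exp}$ and observe $y_t$.
2. Choose $\xi_t\in\operatorname{argmax}_{\xi\in\mathcal X}\|z_t(\xi)\|^2_{V_t^{-1}}$. Put $u_t=V_t^{-1}z_t(\xi_t)$ and $g_t=-(1-t^{-\alpha})u_tu_t^\top$.
3. With $\eta_t=t^{-2\alpha-1/2}$, put $\widetilde\pi_{t+1}=\mathrm{FW}(\widetilde V_t-\eta_tg_t,\ n_t,\ \widetilde\pi_t)$.

**Algorithm 2 ($\mathrm{FW}(W,n,\rho_1)$).** For $i=1,\dots,n$:

1. Choose $a_i\in\operatorname{argmax}_{x\in\mathcal X}x^\top(W-V(\rho_i))x$.
2. With $\gamma_i=2/(i+1)$, put $\rho_{i+1}=(1-\gamma_i)\rho_i+\gamma_i\delta_{a_i}$, where $\delta_{a}$ is the point mass at $a$.

Return $\rho_{n+1}$.

In a round that is not regular, the formula for $g_t$ may divide by zero. Our results hold whichever $\mathcal F_t$-measurable symmetric matrix is used as $g_t$ in such rounds.

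### 5.2. Approximate Projection

Projecting $W$ onto $\mathcal V$ does not increase its distance to any point of $\mathcal V$. Algorithm 2 nearly has this property.

**Lemma 5.1** (Approximate projection)**.** *For every symmetric $W$, every $n\ge1$ and every $\rho_1$, the output of Algorithm 2 satisfies*

$$\|V(\rho_{n+1})-U\|^2\le\|W-U\|^2+h(n)\quad\text{for all }U\in\mathcal V,\qquad h(n)=\frac{4D^2(2+\log n)}{n}.$$

TUG's Lemma F.4 states a bound without the logarithm and derives it from Jaggi (2013, Theorem 2). That theorem bounds the duality gap at *some* iterate, whereas Algorithm 2 returns the *last* one. We therefore prove Lemma 5.1 directly. The logarithm does not affect the main result.

## 6. Instance-Dependent Optimality

### 6.1. Main Result

**Assumption 6.1.** $V(\pi_{\exp})\succ0$, $\ 0<\alpha<1/4$, $\ \sum_t1/n_t<\infty$, and $\zeta_t\to\zeta_\infty$ almost surely.

**Theorem 6.2** (Instance-dependent optimality)**.** *Run PMCA under Assumption 6.1. Almost surely on the event $\zeta_\infty\in\mathcal X^*(\epsilon)$,*

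$$\lim_{t\to\infty}\frac1t\log P_t\bigl(\zeta_t\notin\mathcal X^*(\epsilon)\bigr)=-\frac1{2\sigma^2\tau^*}.\tag{2}$$

*Almost surely on the complementary event, the limit is $0$.*

With $\sigma=1$, Eq. (2) is the conclusion of TUG's Theorem 6.2, whose hypotheses imply Assumption 6.1. TUG additionally require a rate $\|\zeta_t-\zeta_\infty\|=O(t^{-\nu})$, the bound $\alpha<\min(\nu,1/8)$, and a positive definite minimizer of $\Gamma_\infty$.

The condition $\zeta_\infty\in\mathcal X^*(\epsilon)$ enters their theorem through their Lemma 4.1, and our last assertion shows what happens without it. If $\Delta_\infty$ then has a zero, as it must for connected $\mathcal X$, we get $\tau^*=\infty$ and (2) still holds. If it has no zero, then $\tau^*<\infty$ and (2) fails. So the theorem covers every case in which (2) is true.

### 6.2. Convergence Analysis

In view of Lemma 4.3, what remains is a deterministic statement about a single run.

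**Proposition 6.3.** *Under Assumption 6.1, every run of PMCA with $\mu_t\to\theta$ and $\zeta_t\to\zeta_\infty\in\mathcal X^*(\epsilon)$ satisfies $\Gamma_\infty(\overline V_t)\to\tau^*$.*

*Remark 6.4.* Our lemmas also show that the exponent in (2) is optimal. Take any sequence of arms along which $\mu_t\to\theta$ and $\zeta_t\to\zeta_\infty\in\mathcal X^*(\epsilon)$, and choose $C$ with $\lambda I\preceq CV(\pi_{\exp})$. Then $\Sigma_t\preceq CV(\pi_{\exp})+\sum_{s\le t}x_sx_s^\top\in(t+C)\mathcal V$, so $\Gamma_\infty(\Sigma_t)\ge\tau^*/(t+C)$. Lemma 4.2 and the lower bound in Lemma 4.1 give $\liminf_t\frac1t\log p_t\ge-1/(2\sigma^2\tau^*)$.

## 7. Concluding Remarks

### 7.1. Conclusion

Once errors are measured in relative terms, the analysis of PMCA needs only consistency of the estimates. All the randomness of the run is handled by two applications of the strong law, and the optimization is analyzed path by path.

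### 7.2. Limitations and Future Work

Like the original theorem, ours is asymptotic, assumes exact oracles, and takes the recommendation rule as given. Lemmas 4.1 and 4.2 both use finite dimension, so kernelized rewards would need a different argument.

## A. Notation Table

| Symbol | Meaning |
|---|---|
| $p_t$ | posterior probability that $\zeta_t$ is not $\epsilon$-optimal |
| $\mathcal V$, $D$ | the set of design matrices and its diameter |
| $\widetilde V_t$, $V_t$, $\overline V_t$ | the iterate, the design played, and the average design |
| $\Gamma_t$, $\Gamma_\infty$, $\tau^*$ | the estimated objective, the true objective, and its infimum |
| $h(n)$ | projection error after $n$ Frank–Wolfe steps |

## B. Proofs

### B.1. Overview of the Proofs

Appendix B.2 proves the three lemmas on the posterior. They replace TUG's limit-exchange and covering arguments (their Appendix F.2), their concentration, eigenvalue and Taylor estimates (Lemmas F.5–F.8), and their passage from high-probability to almost sure statements. Appendices B.3 and B.4 treat the inner and outer loops of PMCA, and Appendix B.5 concludes.

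We use one textbook result.

**Martingale strong law.** *If $(M_s)$ are martingale differences with $\sup_s\mathbb E M_s^2<\infty$ and $\beta>1/2$, then $\sum_{s\le t}M_s=o(t^\beta)$ almost surely.*

Indeed, the martingale $\sum_{s\le t} s^{-\beta}M_s$ is bounded in $L^2$ and so converges almost surely, and Kronecker's lemma gives the claim (Williams, 1991, Chapter 12).

### B.2. Proofs of Lemmas 4.1, 4.2 and 4.3

*Proof of Lemma 4.1.* Write a posterior draw as $\vartheta=\mu_t-\sigma\Sigma_t^{-1/2}G$. Since $\mathcal X$ is compact, $\zeta_t$ fails to be $\epsilon$-optimal for $\vartheta$ exactly when $\epsilon+\vartheta\cdot(\zeta_t-\xi)\le0$ for some $\xi$. After division by $\Delta_t(\xi)>0$, this event reads

$$G\cdot\sigma\Sigma_t^{-1/2}z_t(\xi)\ge1\quad\text{for some }\xi\in\mathcal X .$$

The longest of the vectors $\sigma\Sigma_t^{-1/2}z_t(\xi)$ has length $1/r_t$. Keeping only that vector gives the lower bound, and Cauchy–Schwarz gives the upper bound.

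The two bounds are constant multiples of $\int_{r_t}^\infty s^{k-1}e^{-s^2/2}\,ds$, with $k=1$ and $k=d$. By l'Hôpital's rule this integral is asymptotic to $r_t^{k-2}e^{-r_t^2/2}$, which proves the last claim. □

*Proof of Lemma 4.2.* Since $\mathcal X$ is bounded, $\Delta_t\to\Delta_\infty$ uniformly. As $\min\Delta_\infty>0$, the first two claims follow.

The vectors $z_\infty(\xi)$ span the space $L=\operatorname{span}(\mathcal X-\mathcal X)$, and every $z_t(\xi)$ lies in $L$. Choose a basis $b_1,\dots,b_k$ of $L$ from among the $z_\infty(\xi)$, and expand

$$z_t(\xi)-z_\infty(\xi)=\sum_jc_{t,j}(\xi)\,b_j .$$

By uniform convergence, $\kappa_t:=\sup_\xi\sum_j|c_{t,j}(\xi)|\to0$. For every $V\succ0$, the choice of basis ensures $\|b_j\|_{V^{-1}}\le\sqrt{\Gamma_\infty(V)}$. The triangle inequality therefore gives

$$\Bigl|\sqrt{\Gamma_t(V)}-\sqrt{\Gamma_\infty(V)}\Bigr|\le\sup_\xi\|z_t(\xi)-z_\infty(\xi)\|_{V^{-1}}\le\kappa_t\sqrt{\Gamma_\infty(V)},$$

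and $\kappa_t$ does not depend on $V$. □

*Proof of Lemma 4.3.* The entries of $x_sx_s^\top-V_s$ and of $\omega_sx_s$ are martingale differences for the filtration generated by $\theta$ and $\mathcal F_s$, with bounded second moments. The strong law with $\beta=1-\alpha$ gives, almost surely,

$$\Sigma_t-t\overline V_t=o(t^{1-\alpha}),\qquad\sum_{s\le t}\omega_sx_s=o(t^{1-\alpha}).$$

Since $t\overline V_t\succeq ct^{1-\alpha}I$, the first relation implies

$$(1-o(1))\,t\overline V_t\preceq\Sigma_t\preceq(1+o(1))\,t\overline V_t.\tag{3}$$

In particular $\|\Sigma_t^{-1}\|=O(t^{\alpha-1})$, so $\mu_t-\theta=\Sigma_t^{-1}\bigl(\sum_{s\le t}\omega_sx_s-\lambda\theta\bigr)\to0$.

Now let $\zeta_\infty\in\mathcal X^*(\epsilon)$. Apply Lemma 4.2, and then (3) with the monotonicity and homogeneity of $\Gamma_\infty$, to get

$$r_t^{-2}=\sigma^2\Gamma_t(\Sigma_t)\sim\sigma^2\Gamma_\infty(\Sigma_t)\sim\sigma^2\Gamma_\infty(\overline V_t)/t=O(t^{\alpha-1}).$$

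Thus $r_t\to\infty$, and Lemma 4.1 finishes the proof. □

### B.3. Proof of Lemma 5.1

Let $N=n+1$, $Y_i=V(\rho_i)$ and $A_i=a_ia_i^\top$. For the analysis, run the loop one step further, so that $Y_{i+1}=(1-\gamma_i)Y_i+\gamma_iA_i$ for all $i\le N$. We must show that $E(Y_N)\le h(n)$, where

$$E(Y)=\max_{U\in\mathcal V}\bigl(\|Y-U\|^2-\|W-U\|^2\bigr).$$

The maximand is $2\langle W-Y,U\rangle$ plus a term free of $U$, so for $Y=Y_i$ the maximum is attained at $A_i$. Hence $E(Y_i)-E(Z)\le\|Y_i-A_i\|^2-\|Z-A_i\|^2$ for every symmetric $Z$. It follows that

$$\begin{aligned}\|Y_{i+1}-Z\|^2&=(1-\gamma_i)\|Y_i-Z\|^2+\gamma_i\|Z-A_i\|^2-\gamma_i(1-\gamma_i)\|Y_i-A_i\|^2\\&\le(1-\gamma_i)\|Y_i-Z\|^2-\gamma_i\bigl(E(Y_i)-E(Z)\bigr)+\gamma_i^2D^2 .\end{aligned}$$

Multiply by $\binom{i+1}2$ and sum over $m\le i\le N$. Since $(1-\gamma_i)\binom{i+1}2=\binom i2$, the distances telescope:

$$\sum_{i=m}^Ni\,\bigl(E(Y_i)-E(Z)\bigr)\le\binom m2\|Y_m-Z\|^2+2D^2(N-m+1).\tag{4}$$

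Let $S_m$ be the weighted mean of $E(Y_m),\dots,E(Y_N)$ with weights $m,\dots,N$. These weights sum to at least $N(N-m+1)/2$. Put $B=4D^2/N$.

The first term on the right of (4) vanishes if $m=1$ or $Z=Y_m$. Taking $m=1$ and $Z=W$ gives $S_1\le B$, because $E(W)=0$. Taking $Z=Y_m$ gives $S_m-E(Y_m)\le B$, so for $m<N$,

$$S_{m+1}-S_m=\frac{m}{(m+1)+\dots+N}\,\bigl(S_m-E(Y_m)\bigr)\le\frac B{N-m}.$$

Adding these inequalities yields $E(Y_N)=S_N\le B\bigl(1+\sum_{j=1}^n1/j\bigr)\le h(n)$. □

### B.4. Proof of Proposition 6.3

Fix $U\in\mathcal V$ with $U\succ0$, and put $\ell_t=\langle g_t,\widetilde V_t-U\rangle$. Implied constants may depend on the run.

*Upper bound on $\sum\ell_t$.* Lemma 5.1 with $W=\widetilde V_t-\eta_tg_t$ gives

$$2\eta_t\ell_t\le\|\widetilde V_t-U\|^2-\|\widetilde V_{t+1}-U\|^2+e_t,\qquad e_t=\eta_t^2\|g_t\|^2+h(n_t).\tag{5}$$

By Lemma 4.2, the $z_t$ are uniformly bounded for large $t$. Since $V_t\succeq t^{-\alpha}V(\pi_{\exp})$, we get $\|g_t\|\le\|u_t\|^2=O(t^{2\alpha})$, and so $\eta_t^2\|g_t\|^2=O(1/t)$. As $h$ is decreasing, separating the cases $n_t\le T$ and $n_t>T$ shows that

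$$h(n_t)\le4D^2(2+\log T)\,(1/n_t+1/T).$$

Hence $\sum_{t\le T}e_t=O(\log T)$. Divide (5) by the decreasing sequence $\eta_t$ and sum by parts. Since $\alpha<1/4$,

$$2\sum_{t\le T}\ell_t\le\frac{D^2+\sum_{t\le T}e_t}{\eta_T}=O(T^{1/2+2\alpha}\log T)=o(T).\tag{6}$$

*Lower bound on $\ell_t$.* Let $U_t=(1-t^{-\alpha})U+t^{-\alpha}V(\pi_{\exp})$, and choose $t_0$ so that all $t\ge t_0$ are regular. For such $t$ we have $u_t^\top V_tu_t=u_t\cdot z_t(\xi_t)=\Gamma_t(V_t)$. Then (1) gives $\Gamma_t(U_t)\ge2\Gamma_t(V_t)-u_t^\top U_tu_t$, and therefore

$$\ell_t=u_t^\top(U_t-V_t)u_t\ge\Gamma_t(V_t)-\Gamma_t(U_t).\tag{7}$$

*Conclusion.* Since $U_t\to U$, Lemma 4.2 and the continuity of $\Gamma_\infty$ give $\Gamma_t(U_t)\to\Gamma_\infty(U)$. By (6) and (7),

$$\limsup_{T\to\infty}\frac1T\sum_{t=t_0}^T\Gamma_t(V_t)\le\Gamma_\infty(U).$$

The terms are positive and $\Gamma_t(V_t)\sim\Gamma_\infty(V_t)$ by Lemma 4.2, so the same bound holds for the averages $\frac1T\sum_{t\le T}\Gamma_\infty(V_t)$. By Jensen's inequality, $\limsup_T\Gamma_\infty(\overline V_T)\le\Gamma_\infty(U)$. Taking the infimum over $U$ gives $\limsup_T\Gamma_\infty(\overline V_T)\le\tau^*$. Finally, $\Gamma_\infty(\overline V_T)\ge\tau^*$ for every $T$, because $\overline V_T\in\mathcal V$ and $\overline V_T\succ0$. □

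### B.5. Proof of Theorem 6.2

PMCA satisfies $V_t\succeq t^{-\alpha}V(\pi_{\exp})$, so Lemma 4.3 applies and $\mu_t\to\theta$ almost surely.

Suppose that $\zeta_\infty\in\mathcal X^*(\epsilon)$. Then $0<\tau^*<\infty$, since $\mathcal V$ is bounded and contains $V(\pi_{\exp})\succ0$. Lemma 4.3 and Proposition 6.3 give (2).

Otherwise, let $\xi$ maximize $f$. Then $\xi\ne\zeta_\infty$ and $\Delta_t(\xi)\to\Delta_\infty(\xi)\le0$. Comparing $\zeta_t$ with this single arm gives, for large $t$,

$$p_t\ge\Pr\left(G_1\ge\frac{\max(\Delta_t(\xi),0)}{\sigma\|\zeta_t-\xi\|_{\Sigma_t^{-1}}}\right).$$

Since $\|\Sigma_t\|=O(t)$, the threshold is $o(\sqrt t)$. Hence $\frac1t\log p_t\to0$. □
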